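\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[title]{appendix}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\K}{\mathcal{K}}

\title{Mitigation Capacity Thresholds in Controlled Stochastic SIS Dynamics: Long-Run Costs under Rare Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cyber risk model of Na, Jin, Xu and Yang, a stochastic Susceptible-Infected-Susceptible (SIS) diffusion with quadratic costs of prevention and mitigation, when the mitigation rate cannot exceed a capacity $R$. Assuming that the uncontrolled infection is supercritical, we describe the optimal long-run average cost as the external attack rate $\alpha$ tends to zero. Two explicit capacities separate three regimes, in which the cost above the baseline is linear in $\alpha$, a fractional power of $\alpha$, or bounded away from zero. Just below the second capacity, the optimal policy holds the system at its epidemic threshold. The cost then has an explicit limit and an explicit correction of order $1/\log^2\alpha$, and the stationary infected fraction is $\alpha^{\Xi}$, where $\Xi$ has limiting density $2\sin^2(\pi\xi)$ on $(0,1)$. For some cost parameters this regime ends at a unique third capacity, where the correction is divided by four and below which the infection is left endemic. These results establish a rare-attack version of a threshold conjecture of Na et al.
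\end{abstract}

\section{Introduction}

Malware enters a computer system from outside and then spreads between its nodes. Since a cleaned node can be compromised again, SIS models are widely used for this process, in particular in cyber insurance \citep{FWW,XH}. \citet{NJXY} turned such a model into a stochastic control problem. Their defender has a proactive control, which weakens both external attacks and internal contagion, and a reactive control, which raises the recovery rate. In their Section~4.4 they lower the reactive control numerically and see the cost rise steeply. They conjecture that there is a critical level of mitigation below which losses become very large.

This suggests a question about capacity. Suppose that the response team can raise the recovery rate by at most $R$, that prevention may be adjusted freely to compensate, and that successful external attacks are rare. \emph{How large must $R$ be for rare attacks to be cheap, and how does an optimal defender run the system when $R$ is too small?}

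Without controls or external attacks, the diffusion is that of \citet{Gray}. Their stochastic reproduction number decides between extinction and persistence; see \citet{Xu} for the complete result. Treatment in stochastic SIS models has been studied with a long-run criterion by \citet{Kov}, through dynamic programming by \citet{GKV}, and numerically by \citet{TY}, who allow a bounded treatment rate. \citet{RT} combine prevention and treatment in a deterministic model. For ergodic Hamilton-Jacobi equations on $\mathbb R^d$, \citet{Ich} and \citet{CI} analyze transitions of the ergodic constant as a potential is scaled, and these are the closest analogues of our third threshold. To our knowledge, the singular limit of rare attacks has not been analyzed for an optimally controlled SIS diffusion.

Several mechanisms that appear below are known elsewhere. Multiplicative noise gives uncontrolled systems a power-law response to a small source \citep{DH,VBLM,CGG}. A correction proportional to $\pi^2/\log^2$ governs the speed of fronts with a cutoff \citep{BD,DPK}. The density $2\sin^2(\pi\xi)$ is the equilibrium of Brownian motion conditioned to stay in an interval \citep{Knight}. Here they have to be derived from a nonlinear Hamilton-Jacobi-Bellman (HJB) equation with constrained controls and two degenerate endpoints.

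We use the dynamics and the quadratic running cost of \citet{NJXY}, with contagion rate $\beta$, unassisted recovery rate $\gamma$ and volatility $\sigma>0$, and we assume $\beta>\gamma+\sigma^2/2$. Let $\lambda(\alpha,R)$ be the optimal long-run average cost above the baseline, and let $L=\log(1/\alpha)$. Our results concern the limit $\alpha\to0$ and are collected in Table~\ref{tab}.
\begin{itemize}
\item The cost is $O(\alpha)$ exactly when $R>R_1:=\beta-\gamma$. It tends to zero exactly when $R\ge R_2:=\beta-\gamma-\sigma^2/2$. We find its leading term for every $R\ge R_2$.
\item On an interval of capacities below $R_2$, the optimal defender applies just enough prevention to bring the stochastic reproduction number to one. We find two terms of the cost and the limit law of the infected fraction, which ranges over all scales between $\alpha$ and $1$. We also resolve the transition at $R_2$ on the scale $1/L$.
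\item That interval either extends to $R=0$ or ends at a single further threshold $R_3$, which has its own constant and limit law. We give explicit sufficient conditions for each alternative.
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Capacity & Optimal cost as $\alpha\to0$ & Stationary infected fraction\\
\midrule
$R>R_1$ & $p_R\,\alpha$ & of order $\alpha$\\
$R=R_1$ & $2\sigma^{-2}(a_I+a_rR^2)\,\alpha L$ & of order $\alpha$\\
$R_2<R<R_1$ & $B_R\,\alpha^{2(R-R_2)/\sigma^2}$ & of order $\alpha$\\
$R=R_2$ & $\Lambda_R/(4L^2)$ & $\alpha^{\Xi}$, density $2\sin^2(\pi\xi/2)$\\
$R_3<R<R_2$ & $\lambda_*+\Lambda_R/L^2$ & $\alpha^{\Xi}$, density $2\sin^2(\pi\xi)$\\
$R=R_3$ & $\lambda_*+\Lambda_R/(4L^2)$ & $\alpha^{\Xi}$, density $2\cos^2(\pi\xi/2)$\\
$R<R_3$ & a limit in $(0,\lambda_*)$ & of order $1$\\
\bottomrule
\end{tabular}
\caption{The regimes for $R\ge0$. The constants are defined in Sections~\ref{sec:2} and~\ref{sec:4}, and the densities are those of $\Xi$ in the limit. The last two rows occur only for some parameters.}
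\label{tab}
\end{table}

Section~\ref{sec:2} formulates the problem. Section~\ref{sec:3} solves the ergodic HJB equation for small attack rates. Section~\ref{sec:4} states the main theorems and evaluates them in an example, and Section~\ref{sec:5} concludes. The longer proofs are in the Appendices.

\section{Stochastic SIS model with a mitigation capacity}\label{sec:2}

Let $W$ be a Brownian motion on a filtered probability space satisfying the usual conditions. The fraction $X_t$ of infected nodes follows
\begin{equation}\label{eq:sde}
\begin{gathered}
\mathrm dX_t=b(X_t,u_t)\dif t+\sigma X_t(1-X_t)\dif W_t,\qquad X_0=x\in(0,1),\\
b(x,u)=\alpha\eta(1-x)+\beta\eta^2x(1-x)-(\gamma+\rho)x .
\end{gathered}
\end{equation}
The control $u=(\eta,\rho)$ is progressively measurable with values in $U_R=[0,1]\times[0,R]$, where $0\le R<\infty$. The value $\eta=1$ means no prevention, and $\rho$ is the mitigation rate. For every such control, \eqref{eq:sde} has a unique global solution, which stays in $(0,1)$ \citep[Proposition~2.1]{NJXY}. The running cost is
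\begin{equation}\label{eq:cost}
f(x,u)=a_Ix+A(x)(1-\eta)^2+a_rx\rho^2,\qquad A(x)=a_m^S+(a_m^I-a_m^S)x .
\end{equation}
This is the cost in \citet{NJXY} with the constant baseline $a_0$ removed. The long-run and discounted values are
\begin{align*}
\lambda(\alpha,R)&=\inf_u\limsup_{T\to\infty}\frac1T\,\mathbb E_x\int_0^Tf(X_t,u_t)\dif t,\\
V_{\alpha,R,\delta}(x)&=\inf_u\mathbb E_x\int_0^\infty e^{-\delta t}f(X_t,u_t)\dif t .
\end{align*}

\begin{assumption}\label{ass}
The constants $\gamma,\sigma,a_I,a_r$ are positive, $a_m^I\ge a_m^S>0$, and $\beta>\gamma+\sigma^2/2$.
\end{assumption}

This assumption is in force throughout. We write
\[
a=a_m^S,\qquad D=\sigma^2/2,\qquad L=\log(1/\alpha),\qquad R_1=\beta-\gamma,\qquad R_2=R_1-D>0,
\]
and define the following functions of $R$:
\begin{equation}\label{eq:star}
\eta_*=\min\Big\{1,\sqrt{\tfrac{\gamma+R+D}{\beta}}\Big\},\quad
\lambda_*=a(1-\eta_*)^2,\quad
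q_*=\frac{a(1-\eta_*)}{\beta\eta_*},\quad
\Lambda_R=\frac{\pi^2a\sigma^4}{4\beta^2\eta_*^3}.
\end{equation}
Under a constant control, the stochastic reproduction number of \citet{Gray} is $(\beta\eta^2-D)/(\gamma+\rho)$. For $R\le R_2$ it equals one at $(\eta_*,R)$, and $\lambda_*$ is the cost of this much prevention in a clean system.

The letter $C$ denotes positive constants that may change from line to line. These constants, and those implied by $O(\cdot)$, do not depend on $x$ or on small $\alpha$.

\section{Ergodic Hamilton-Jacobi-Bellman equation and the optimal feedback}\label{sec:3}

The derivative $p$ of the relative value function should satisfy
\begin{equation}\label{eq:p}
Dx^2(1-x)^2p'+H_\alpha(x,p)=\lambda,\qquad H_\alpha(x,p)=\min_{u\in U_R}\{b(x,u)p+f(x,u)\}.
\end{equation}
We mostly use the variables $s=\log x$ and $g=xp$, and a dot denotes $\mathrm d/\mathrm ds$. The drift of $\log X$ is
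\[
m_\alpha(x,u)=\alpha\eta\frac{1-x}{x}+\beta\eta^2(1-x)-\gamma-\rho-D(1-x)^2,
\]
and \eqref{eq:p} is equivalent to
\begin{equation}\label{eq:g}
\K_\alpha[g]:=D(1-x)^2\dot g+K_\alpha(x,g)=\lambda,\qquad K_\alpha(x,g)=\min_{u\in U_R}\{m_\alpha(x,u)g+f(x,u)\}.
\end{equation}
Both Hamiltonians are globally Lipschitz in their second argument, locally uniformly in $x$. For $g\ge0$ the unique minimizer $\hat u(x,g)=(\hat\eta,\hat\rho)$ is
\begin{equation}\label{eq:u}
\hat\eta=\frac{\big(A(x)-\alpha(1-x)g/(2x)\big)_+}{A(x)+\beta(1-x)g},\qquad
\hat\rho=\min\Big\{R,\frac{g}{2a_rx}\Big\}.
\end{equation}
In the range $\alpha\ll x\ll1$ the Hamiltonian is close to
\[
h(g):=K_0(0,g)=\frac{a\beta g}{a+\beta g}-(\gamma+R+D)g,\qquad g\ge0 .
\]
This function is strictly concave, $h'(0)=R_2-R$, and its maximum on $[0,\infty)$ is $h(q_*)=\lambda_*$. Put $M=2(a_I+a_m^I)/\gamma$.

\begin{lemma}\label{lem:K}
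Let $0\le\alpha\le1$.
\begin{enumerate}
\item[(i)] $K_\alpha(x,0)=a_Ix$, and $K_\alpha(x,g)<0$ for $g\ge M$.
\item[(ii)] For $g\ge0$ we have $K_\alpha(x,g)\ge K_0(x,g)$, and $K_0(\cdot,g)$ and $H_\alpha(\cdot,g)$ are concave on $[0,1]$.
\item[(iii)] For $0\le g\le M$,
\begin{align*}
K_\alpha(x,g)&=h(g)+O(x+\alpha/x),\\
\partial_gK_\alpha(x,g)=m_\alpha(x,\hat u)&=h'(g)+(R-\hat\rho)+O(x+\alpha/x).
\end{align*}
\item[(iv)] Let $N(p)=\min_{0\le\rho\le R}\{a_I+a_r\rho^2-(\rho-R_1)p\}$. For $0\le p\le P$,
\[
H_\alpha(x,p)\ge\alpha p+xN(p)-C_P(\alpha^2+x^2).
\]
\item[(v)] Lowering the capacity from $R$ to $R'$ raises $K_\alpha(x,g)$ by at most $(R-R')g_+$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), use $u=(1,0)$ and $u=(0,0)$. For (ii), note that $m_\alpha\ge m_0$, that $m_0$ and $b$ are concave in $x$, and that $f$ is affine in $x$. Part (iii) follows from the definitions, the envelope theorem and \eqref{eq:u}, which gives $\hat\eta=a/(a+\beta g)+O(x+\alpha/x)$. For (iv), replacing $\eta=1$ by another value lowers $bp+f$ by at most
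\[
(\alpha+2\beta x)p(1-\eta)-a(1-\eta)^2\le(\alpha+2\beta x)^2p^2/(4a).
\]
For (v), replace $\rho$ by $\min\{\rho,R'\}$.
\end{proof}

\begin{proposition}\label{prop:exist}
Let $\eta_0=\sqrt{\gamma/(2\beta)}$. There is $\alpha_0\in(0,1/4)$ such that, for $0<\alpha\le\alpha_0$ and $R\ge0$, equation \eqref{eq:p} has a solution $(\lambda,p)$ with $p\in C^1((0,1))$ nonincreasing and
\begin{equation}\label{eq:bounds}
0<\lambda\le a(1-\eta_0),\qquad 0\le g(x)=xp(x)\le\min\{M,\,2\lambda x/\alpha\}.
\end{equation}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

From now on $0<\alpha\le\alpha_0$, and $\lambda,p,g$ denote this solution.

\begin{proposition}\label{prop:verify}
We have $\lambda=\lambda(\alpha,R)$, and the feedback $\hat u(x)=\hat u(x,g(x))$ is optimal for the long-run criterion. For every $\delta>0$,
\begin{equation}\label{eq:disc}
-M\log(1/x)\le V_{\alpha,R,\delta}(x)-\lambda/\delta\le2a+ML .
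\end{equation}
\end{proposition}

\begin{proof}
Let $v(x)=\int_0^xp$. By \eqref{eq:bounds}, $v'$ is bounded, $0\le v\le2a+ML$, and $v(1)-v(x)\le M\log(1/x)$. The feedback is locally Lipschitz and takes values in $U_R$, so it defines an admissible control. By It\^o's formula and \eqref{eq:p}, the process $v(X_t)+\int_0^t(f(X_r,u_r)-\lambda)\dif r$ is a submartingale under every control and a martingale under $\hat u$. This proves the first two claims. With discounting, the same calculation gives
\[
\mathbb E_x\int_0^\infty e^{-\delta t}f(X_t,u_t)\dif t\ge\frac\lambda\delta+v(x)-\delta\,\mathbb E_x\int_0^\infty e^{-\delta t}v(X_t)\dif t,
\]
with equality under $\hat u$. This yields \eqref{eq:disc}.
\end{proof}

We next describe the stationary law under $\hat u$. Write $\hat m(x)=m_\alpha(x,\hat u(x))$. By \eqref{eq:u} and \eqref{eq:bounds}, $\hat\eta\ge\eta_1:=a\eta_0/(a_m^I+\beta M)$. Hence
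\[
\eta_1\alpha/x-C\le\hat m(x)\le\alpha/x+C,
\]
and $\hat m\le-\gamma/2$ on a fixed neighborhood of $x=1$. The speed density of $\log X$ is
\[
\psi(s)=\frac{\omega(s)}{(1-x)^2},\qquad\text{where}\quad\frac{\dot\omega}{\omega}=\frac{\hat m}{D(1-x)^2}.
\]
The bounds on $\hat m$ show that $\psi$ is integrable on $(-\infty,0)$ and that $\omega$ vanishes at both ends. We normalize $\psi$ to have integral one, so that it is the unique stationary density of $\log X$. The same bounds give, for each fixed $s_1<0$,
\begin{equation}\label{eq:tails}
\begin{gathered}
\psi(s)\le C\psi(-L)e^{s+L}\quad(s\le-L),\qquad \int_{s_1}^0\psi\dif s\le C\psi(s_1),\\
\psi(-L)+\psi(s_1)\le C .
\end{gathered}
\end{equation}
The last bound holds because $\log\psi$ is uniformly Lipschitz near $-L$ and near $s_1$. Let $X^\alpha$ have the stationary law of $X$ under $\hat u$, and put
\[
\Xi_\alpha=\log X^\alpha/\log\alpha .
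\]

\begin{lemma}\label{lem:lower}
If $\varphi$ is bounded and locally Lipschitz on $(0,1)$ and $\K_\alpha[\varphi]\ge\lambda'$ almost everywhere, then $\lambda(\alpha,R)\ge\lambda'$.
\end{lemma}

\begin{proof}
Using $\hat u(x)$ in the minimum that defines $K_\alpha(x,\varphi)$ gives $D\frac{\mathrm d}{\mathrm ds}\big(\omega(\varphi-g)\big)\ge(\lambda'-\lambda)\psi$. Integrate over $(-\infty,0)$.
\end{proof}

\begin{remark}
Lemmas~\ref{lem:K}(v) and~\ref{lem:lower} give $0\le\lambda(\alpha,R')-\lambda(\alpha,R)\le M(R-R')$ for $R'<R$. The optimal cost therefore has no jump in $R$, even in the limit $\alpha\to0$. The thresholds appear in its dependence on $\alpha$.
\end{remark}

\section{Capacity thresholds and examples}\label{sec:4}

\subsection{Main results}

All limits and tightness statements refer to $\alpha\to0$, under Assumption~\ref{ass}. The capacity $R\ge0$ is fixed unless stated otherwise. We begin with the limiting cost.

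\begin{theorem}\label{thm:limit}
The limit $\lambda_0(R)=\lim\lambda(\alpha,R)$ exists. There is $R_3\in\{-\infty\}\cup[0,R_2)$ with the following properties.
\begin{enumerate}
\item[(i)] If $R\ge R_3$, then $\lambda_0(R)=\lambda_*$.
\item[(ii)] If $R<R_3$, then $0<\lambda_0(R)<\lambda_*$ and $\log X^\alpha$ is tight.
\item[(iii)] Let $R<R_2$. If $a_I\ge a(1-\eta_*)$, then $R>R_3$. If
\begin{equation}\label{eq:endemic}
a_I+(a_m^I-a)(1-\eta_*)^2+a_rR^2<(\gamma+R-D)q_*,
\end{equation}
then $R<R_3$.
\end{enumerate}
In particular, $\lambda_0(R)=0$ if and only if $R\ge R_2$, and $R_3=-\infty$ whenever $a_I\ge a_m^S$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

Above $R_2$ the infected fraction is typically of order $\alpha$, but the cost need not be.

\begin{theorem}\label{thm:power}
Let $R>R_2$ and $\kappa=(R-R_2)/D$. Then $\log(X^\alpha/\alpha)$ is tight, and
\[
\lambda(\alpha,R)\sim
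\begin{cases}
p_R\,\alpha, & R>R_1,\\[2pt]
D^{-1}(a_I+a_rR^2)\,\alpha L, & R=R_1,\\[2pt]
B_R\,\alpha^\kappa, & R_2<R<R_1,
\end{cases}
\qquad p_R=\min_{R_1<\rho\le R}\frac{a_I+a_r\rho^2}{\rho-R_1}.
\]
The constant $B_R\in(0,\infty)$ is given by \eqref{eq:B} in terms of the HJB equation with $\alpha=0$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:C}.
\end{proof}

The next theorem is our main result. For $\theta\in\mathbb R$, let $E(\theta)$ be the lowest eigenvalue of
\begin{equation}\label{eq:robin}
-\Phi''+\tfrac14\theta^2\Phi=E\Phi\quad\text{on }(0,1),\qquad\Phi(0)=0,\qquad\Phi'(1)+\tfrac12\theta\Phi(1)=0,
\end{equation}
and let $\Phi_\theta$ be its eigenfunction, normalized in $L^2(0,1)$.

\begin{theorem}\label{thm:log}
In each of the following cases, the law of $\Xi_\alpha$ converges in total variation to the stated density on $(0,1)$.
\begin{enumerate}
\item[(i)] If $R_3<R<R_2$, the density is $2\sin^2(\pi\xi)$ and
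\[
\lambda(\alpha,R)=\lambda_*+\frac{\Lambda_R+o(1)}{L^2}.
\]
\item[(ii)] If $R=R_3\ge0$, the density is $2\cos^2(\pi\xi/2)$ and
\[
\lambda(\alpha,R)=\lambda_*+\frac{\Lambda_R+o(1)}{4L^2}.
\]
\item[(iii)] If $R=R_2-D\theta/L$ with $\theta\in\mathbb R$ fixed, the density is $\Phi_\theta^2$ and
\[
\lambda(\alpha,R)=\frac{a\sigma^4}{4\beta^2}\,\frac{E(\theta)+o(1)}{L^2}.
\]
In particular, at $R=R_2$ the density is $2\sin^2(\pi\xi/2)$ and $\lambda\sim\pi^2a\sigma^4/(16\beta^2L^2)$.
\end{enumerate}
Moreover, $\hat u(X^\alpha)$ converges in probability to $(\eta_*,R)$ in cases (i) and (ii), and to $(1,R_2)$ in case (iii).
\end{theorem}

\begin{proof}
In the variable $\xi=\log x/\log\alpha$, the rescaled HJB equation converges to the Riccati equation of a Sturm-Liouville problem on $(0,1)$. The three cases differ in the boundary conditions that the regions $x\approx1$ and $x\approx\alpha$ impose. The full argument is in Appendix~\ref{app:D}.
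\end{proof}

In case (i), neither term of the cost involves $a_I$, $a_r$ or $a_m^I$, and the limit law involves no parameter at all. To this order, the costs of infected nodes matter only through the position of $R_3$.

The threshold $R_2$ also governs the discounted value when the discount rate is small.

\begin{corollary}
Fix $x\in(0,1)$ and $R\ge0$. Then $\delta V_{\alpha,R,\delta}(x)\to\lambda_0(R)$ as $\alpha$ and $\delta$ tend to zero at any relative speed. The expansions in Theorems~\ref{thm:power} and~\ref{thm:log} hold for $\delta V_{\alpha,R,\delta}(x)$ whenever $\delta L$ is negligible compared with their last term.
\end{corollary}

\begin{proof}
The second claim and the lower bound in the first follow from \eqref{eq:disc}. For the upper bound, fix $\alpha'\le\alpha_0$ and use the feedback designed for $\alpha'$ when the attack rate is $\alpha\le\alpha'$. Since $b$ is nondecreasing in $\alpha$ and $p\ge0$, the proof of Proposition~\ref{prop:verify} gives
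\[
\delta V_{\alpha,R,\delta}\le\lambda(\alpha',R)+\delta\big(2a+M\log(1/\alpha')\big).
\]
Let $(\alpha,\delta)\to0$ and then $\alpha'\to0$.
\end{proof}

\subsection{Benchmark example}

\begin{example}
Take the parameters of Example~4.1 in \citet{NJXY}, namely $\beta=0.5$, $\gamma=0.15$, $\sigma=0.3$, $a_I=a_r=5$, $a_m^I=2.5$ and $a_m^S=0.5$, and let $\alpha\to0$. Then $R_1=0.35$, $R_2=0.305$ and $R_3=-\infty$. With rounded constants, the optimal cost behaves as follows.
\begin{center}
\begin{tabular}{lccccc}
\toprule
$R$ & $\ge1.41$ & $0.35$ & $0.3275$ & $0.305$ & $0$\\
\midrule
$\lambda(\alpha,R)$ & $14.1\,\alpha$ & $124.7\,\alpha L$ & $B_R\sqrt\alpha$ & $0.0100/L^2$ & $0.0705+0.164/L^2$\\
\bottomrule
\end{tabular}
\end{center}
If prevention is much more expensive, say $a_m^S=50$ and $a_m^I=52$, then \eqref{eq:endemic} holds at $R=0$, where it reads $5.28<6.31$. In that case $R_3>0$, and every row of Table~\ref{tab} occurs.
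\end{example}

\begin{remark}
At $\alpha=0.5$, \citet{NJXY} find numerically that prevention can partly replace mitigation, while mitigation cannot replace prevention. For rare attacks the comparison is reversed. When $R>R_1$, a constant control with no prevention is asymptotically optimal (Appendix~\ref{app:C}). When $R<R_2$, no prevention policy makes the cost tend to zero.
\end{remark}

\section{Conclusion and future outlook}\label{sec:5}

We have described the long-run cost of the controlled SIS model at every mitigation capacity, in the limit of rare attacks. The capacity $R_2$, which brings the stochastic reproduction number to one, suffices for the cost to vanish. A cost proportional to the attack rate requires more than $R_2+\sigma^2/2$. Between $R_3$ and $R_2$, the optimal defender keeps the system critical.

Our formulation of the threshold conjecture caps mitigation and optimizes both controls again. It does not explain the particular experiment of \citet{NJXY}, which shifts one policy at $\alpha=0.5$ and $\delta=0.05$. We have also not found a closed form for $R_3$, or the rate of convergence below $R_3$. A natural next problem is a system of finitely many nodes, whose size supplies a second cutoff that competes with $\alpha$.

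\begin{appendices}

\section{Proof of Proposition \ref{prop:exist}}\label{app:A}

\emph{Step 1: a truncated problem.} For $n\ge3$, solve \eqref{eq:p} on $[1/n,1-1/n]$ with $p(1/n)=0$. At a zero of $p$, the derivative has the sign of $\lambda-a_Ix$. Hence $p(1-1/n)$ is negative for $\lambda=0$ and positive for $\lambda=a_I$. Choose $\lambda_n\in(0,a_I)$ such that the solution $p_n$ vanishes at both ends. The same sign rule, applied from the left on $\{x<\lambda_n/a_I\}$ and from the right on $\{x>\lambda_n/a_I\}$, gives $p_n\ge0$. By Lemma~\ref{lem:K}(i), $xp_n$ increases wherever it is at least $M$. Since it ends at zero, $xp_n<M$.

\emph{Step 2: a bound on $\lambda_n$.} The control $(\eta_0,0)$ gives
\[
H_\alpha(x,p)\le a(1-\eta_0)^2+\alpha M+\tfrac12\gamma x(M-p),\qquad0\le p\le M .
\]
Suppose that $\lambda_n\ge a(1-\eta_0)^2+\alpha(M+1)$. Then $p_n'\ge\alpha/(2Dx^2)$ while $p_n\le M$ and $x\le\alpha/(\gamma M)$, so $p_n$ reaches $M$ if $n$ is large. It cannot cross this level downward, which contradicts $p_n(1-1/n)=0$. Choosing $\alpha_0\le a\eta_0(1-\eta_0)/(M+1)$, we obtain $\lambda_n\le a(1-\eta_0)$ for large $n$.

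\emph{Step 3: passage to the limit.} Since $b\ge\alpha\eta-(\alpha+\gamma+R)x$,
\[
H_\alpha(x,2\lambda_n/\alpha)\ge\lambda_n\Big(2-\frac{\lambda_n}a-\frac{2x(\alpha+\gamma+R)}\alpha\Big)>\lambda_n
\quad\text{for }x<x_\alpha:=\frac{\eta_0\alpha}{2(\alpha+\gamma+R)} .
\]
Thus $p_n\le2\lambda_n/\alpha$ on $[1/n,x_\alpha)$. By the Arzel\`a-Ascoli theorem, a subsequence converges to a solution $(\lambda,p)$ on $(0,1)$, with $0\le xp\le M$ everywhere and $p\le2\lambda/\alpha$ on $(0,x_\alpha)$. In particular $p$ is bounded. Also $\lambda>0$, because $p=0$ does not solve \eqref{eq:p} on any interval.

\emph{Step 4: monotonicity.} Suppose that $p'(x_0)>0$, and put $P=p(x_0)$. Then $H_\alpha(x_0,P)<\lambda$. By concavity, $H_\alpha(\cdot,P)<\lambda$ on all of $[0,x_0]$ or on all of $[x_0,1]$. On that interval, $p$ can cross the level $P$ only upward.

In the first case $p\le P$ on $(0,x_0]$. As $H_\alpha(0,\cdot)$ is nondecreasing, $\lambda-H_\alpha(x,p(x))$ is bounded below by a positive constant near $0$. So is $x^2p'$, which contradicts the boundedness of $p$. In the second case $p\ge P$ on $[x_0,1)$. As $H_\alpha(1,\cdot)$ is nonincreasing, $(1-x)^2p'$ is bounded below by a positive constant near $1$, with the same contradiction. Hence $p$ is nonincreasing, and $p\le2\lambda/\alpha$ on $(0,1)$. \qed

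\section{Proof of Theorem \ref{thm:limit}}\label{app:B}

\subsection{Some preliminary lemmas}

We first study the equation with $\alpha=0$ and a free constant $\ell\ge0$.

\begin{lemma}\label{lem:Q}
The equation $\K_0[Q]=\ell$ has a unique solution $Q_{\ell,R}$ on $(0,1)$ that is bounded near $1$. It is continuous in $(\ell,R)$, locally uniformly in $x$. If $\varphi\in C^1([x_1,1))$ is bounded and $\K_0[\varphi]\le\ell$, then $Q_{\ell,R}\le\varphi$ on $[x_1,1)$. The same holds with both inequalities reversed. In particular, $Q_{\ell,R}\le M$ and $Q_{0,R}\ge0$.
\end{lemma}

\begin{proof}
Near $x=1$ we have $m_0\le-\gamma/2$ for every control. On that neighborhood $K_0(x,M)<\ell<K_0(x,-1-2\ell/\gamma)$. The solution that vanishes at $1-1/n$, followed backward, therefore stays in $[-1-2\ell/\gamma,M]$ there. A subsequential limit is a solution bounded near $1$, and it extends to $(0,1)$ because $K_0$ is Lipschitz in $g$.

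For the comparison, $d=Q-\varphi$ satisfies $D(1-x)^2\dot d+\nu d\ge0$, where $\nu$ is a difference quotient of $K_0(x,\cdot)$. The function $\nu$ is bounded, and $\nu\le-\gamma/2$ near $1$. Hence $d\exp\int\nu D^{-1}(1-x)^{-2}\dif s$ is nondecreasing and tends to zero as $x\to1$. So $d\le0$. The reverse comparison is proved in the same way, and uniqueness follows. Continuity follows from uniqueness and the bounds above by compactness. The last assertions follow from Lemma~\ref{lem:K}(i).
\end{proof}

\begin{lemma}\label{lem:zero}
If $Q=Q_{\ell,R}\ge0$ on $(0,1)$, then $\ell\le\lambda_*$. If moreover $\ell=\lambda_*$, then $Q(0+)=q_*$ and $Q\ge q_*-Cx$.
\end{lemma}

\begin{proof}
On $(0,1/2]$ we have $D\dot Q=\ell-h(Q)+O(x)$, and $h\le\lambda_*$. If $\ell>\lambda_*$, then $Q$ becomes negative as $s\to-\infty$. If $\ell=\lambda_*$, then $Q+Cx$ is nondecreasing on $(0,1/2]$. It has a limit at $0$, which must solve $h=\lambda_*$ and so equals $q_*$.
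\end{proof}

We may now define
\[
\lambda_0(R)=\max\{\ell\ge0:Q_{\ell,R}\ge0\text{ on }(0,1)\}\in[0,\lambda_*],\qquad Q^R=Q_{\lambda_0(R),R}.
\]
In particular, $\lambda_0(R)=0$ for $R\ge R_2$.

\begin{lemma}\label{lem:conv}
Let $\alpha\to0$, with either $R=\bar R$ fixed or $R\to\bar R=R_2$. Then $\lambda\to\lambda_0(\bar R)$ and $g\to Q^{\bar R}$ locally uniformly on $(0,1)$. If $\bar R\le R_1$, then for every sufficiently small fixed $\bar x\in(0,1/2)$ we have $Q^{\bar R}(\bar x)>0$ and, for all small $\alpha$,
\begin{equation}\label{eq:logpsi}
\hat\rho=R\ \text{ on }(0,\bar x],\qquad
\frac{\dot\psi}{\psi}=\frac{h'(g)}D+O(x+\alpha/x)\ \text{ on }[\alpha,\bar x].
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:bounds} and \eqref{eq:g}, the pairs $(\lambda,g)$ are precompact. Every limit has the form $(\ell,Q_{\ell,\bar R})$ with $Q_{\ell,\bar R}\ge0$, so $\ell\le\lambda_0(\bar R)$. For fixed $R$, we have $\K_\alpha[Q^R]\ge\lambda_0(R)$, and Lemma~\ref{lem:lower} gives $\lambda\ge\lambda_0(R)$. When $\bar R=R_2$, the lower bound is trivial. This proves convergence.

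Let $\bar R\le R_1$, and suppose that the nonincreasing function $p_0=Q^{\bar R}/x$ is bounded. If $\lambda_0(\bar R)>0$, then \eqref{eq:p} gives $p_0'\ge1/(Cx^2)$ near $0$. If $\lambda_0(\bar R)=0$, then Lemma~\ref{lem:K}(iv), in which $N\ge a_I$, gives $p_0'\le-1/(Cx)$ near $0$. Both contradict boundedness. Hence $p_0(\bar x)>2a_rR_1$ for all small $\bar x$. For small $\alpha$ the same inequality holds for $p(\bar x)$, and by monotonicity on $(0,\bar x]$. Now \eqref{eq:logpsi} follows from \eqref{eq:u} and Lemma~\ref{lem:K}(iii).
\end{proof}

The error term in \eqref{eq:logpsi} has a bounded integral with respect to $s$ over $[-L,\log\bar x]$.

\begin{lemma}\label{lem:R3}
For $R\in[0,R_2]$ put $G^R=Q_{\lambda_*(R),R}$ and $F(x)=K_0(x,q_*)-\lambda_*$. There is $R_3\in\{-\infty\}\cup[0,R_2)$ such that $G^R\le q_*$ on $(0,1)$ exactly when $R\le R_3$. Moreover:
\begin{enumerate}
\item[(i)] if $R_3<R<R_2$, then $G^R\ge0$, and for all small $x$ we have $G^R(x)>q_*$ and $F(x)>0$;
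\item[(ii)] if $R=R_3$, then $G^R\ge0$ and $G^R=q_*+O(x)$;
\item[(iii)] if $R<R_3$, then $G^R$ takes a negative value.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $\mathcal E=\{R\in[0,R_2]:G^R\le q_*(R)\text{ on }(0,1)\}$ is closed. It does not contain $R_2$, because $q_*(R_2)=0$ and $Q_{0,R_2}$ is nonnegative and not identically zero. Let $R_3=\max\mathcal E$, with $R_3=-\infty$ if $\mathcal E$ is empty.

Let $R\in\mathcal E$ and $0\le R'<R$. Evaluating the function $h$ for capacity $R'$ at $q_*(R)$ gives
\[
\lambda_*(R')\ge\lambda_*(R)+(R-R')q_*(R).
\]
By Lemma~\ref{lem:K}(v) and $G^R\le q_*(R)$, it follows that $\K_0[G^R]\le\lambda_*(R')$ at capacity $R'$. Lemma~\ref{lem:Q} gives
\[
G^{R'}\le G^R\le q_*(R)<q_*(R').
\]
Thus $R'\in\mathcal E$, and $G^{R'}$ does not tend to $q_*(R')$ at $0$. By Lemma~\ref{lem:zero} it takes a negative value. This proves the first assertion and (iii).

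Let $R_3<R<R_2$, and choose $x_1$ with $G^R(x_1)>q_*$. Comparison with the constant $q_*$ shows that $F$ is positive somewhere in $[x_1,1)$. Since $F$ is concave and $F(0)=0$, it is positive on $(0,x_1]$. On that interval $G^R$ can cross $q_*$ only downward, so $G^R>q_*$ there. Next, $\lambda_*<a_I$, since otherwise comparison with $0$ would give $G^R\le0$. On $[\lambda_*/a_I,1)$, comparison with $0$ gives $G^R\ge0$. On $(0,\lambda_*/a_I)$, the function $G^R$ starts positive and has positive derivative at any zero, so it stays positive. This proves (i).

Finally, if $R_3\ge0$, then $G^{R_3}\ge0$ by (i) and continuity. Lemma~\ref{lem:zero} and $G^{R_3}\le q_*$ give (ii).
\end{proof}

\subsection{Completion of the proof}

Lemmas~\ref{lem:conv} and~\ref{lem:R3} prove convergence, part (i), and the inequality $\lambda_0<\lambda_*$ in part (ii).

Let $R<R_3$. Since $h'(0)>0$, a small constant $z>0$ has $\ell:=\min\{h(z),K_0(1,z)\}>0$. By concavity $\K_0[z]\ge\ell$, so $Q_{\ell,R}\ge z$ and $\lambda_0\ge\ell>0$.

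For tightness, choose $q'\in(0,q_*)$ with $h(q')>\lambda_0$. If $\bar x$ and $\alpha$ are small, then $K_\alpha(x,q')\ge K_0(x,q')>\lambda$ on $(0,\bar x]$. Since $g(0+)=0$, it follows that $g<q'$ there, and so $h'(g)\ge h'(q')>0$. By \eqref{eq:logpsi} and \eqref{eq:tails}, $\psi(s)\le Ce^{h'(q')s/D}$ on $[-L,\log\bar x]$, and the mass below $-L$ tends to zero. This proves (ii).

For (iii), suppose first that $a_I\ge a(1-\eta_*)$. Since $(\gamma+R+D)q_*=a\eta_*(1-\eta_*)$,
\[
F(1)\ge a_I-(\gamma+R)q_*-\lambda_*>a_I-a(1-\eta_*)\ge0 .
\]
Then $F>0$ on $(0,1]$, so $G^R\ge q_*$ and $G^R\not\equiv q_*$. Hence $R>R_3$.

Suppose next that \eqref{eq:endemic} holds. The control $(\eta_*,R)$ gives
\[
F(x)\le x\big[a_I+(a_m^I-a)(1-\eta_*)^2+a_rR^2-(\gamma+R-D)q_*\big]-Dq_*x^2\le0 .
\]
So $G^R\le q_*$ and $R\le R_3$. Since \eqref{eq:endemic} persists when $R$ is slightly increased, $R<R_3$. \qed

\section{Proof of Theorem \ref{thm:power}}\label{app:C}

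\subsection{The case $R>R_1$}

Under a constant control $(1,\rho)$ with $\rho>R_1$, we have $b\le\alpha-(\rho-R_1)x$. The long-run mean of $X$ is then at most $\alpha/(\rho-R_1)$. Hence $\lambda\le p_R\alpha$.

For the lower bound, fix $0<P<p_R$. Then $n:=\min_{[0,P]}N$ lies in $(0,a_I]$. Let
\[
\tilde p(x)=P\big(1-(x/x_1)^r\big)_+,
\]
where $r,x_1\in(0,1)$ satisfy $DrP\le n/4$ and $C_Px_1\le n/4$. For $x<x_1$, use Lemma~\ref{lem:K}(iv) and $x\tilde p'\ge-rP$. For $x>x_1$, use $H_\alpha(x,0)=a_Ix$. In both ranges,
\[
\K_\alpha[x\tilde p]=Dx^2(1-x)^2\tilde p'+H_\alpha(x,\tilde p)\ge\alpha\tilde p(x)+\tfrac12nx-C_P\alpha^2 .
\]
Either $nx/2\ge P\alpha$, or $x=O(\alpha)$ and $\tilde p(x)=P-o(1)$. The right side is therefore at least $(P-o(1))\alpha$, uniformly in $x$. Lemma~\ref{lem:lower} and $P\uparrow p_R$ give $\lambda\sim p_R\alpha$.

The stationary mean of $f$ under $\hat u$ is $\lambda$, so $a_I\mathbb EX^\alpha\le p_R\alpha$. Together with \eqref{eq:tails}, this proves tightness.

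\subsection{The case $R_2<R\le R_1$}

Here $0<\kappa\le1$ and $h'(g)\le h'(0)=-D\kappa$. By \eqref{eq:logpsi} and \eqref{eq:tails}, $\psi(s)\le Ce^{-\kappa(s+L)}$ on $[-L,\log\bar x]$. Tightness follows from \eqref{eq:tails}.

For the cost, we compare with the constant control $u^\circ=(1,R)$. Put
\[
f^\circ=(a_I+a_rR^2)x,\qquad\Delta_\alpha=m_\alpha(x,u^\circ)g+f^\circ-K_\alpha(x,g)\ge0 .
\]
With $t=x/(1-x)$, define
\[
\omega_\alpha^\circ=(1+t)\,t^{-\kappa+\alpha/D}\exp\Big(-\frac{\alpha/t+(\gamma+R)t}{D}\Big),\qquad\psi_\alpha^\circ=\frac{\omega_\alpha^\circ}{(1-x)^2}.
\]
Differentiation gives $D\dot\omega_\alpha^\circ=m_\alpha(x,u^\circ)\psi_\alpha^\circ$, so \eqref{eq:g} becomes
\begin{equation}\label{eq:if}
D\frac{\mathrm d}{\mathrm ds}(\omega_\alpha^\circ g)=(\lambda-f^\circ+\Delta_\alpha)\psi_\alpha^\circ .
\end{equation}
Since $\omega_\alpha^\circ$ vanishes at both ends,
\begin{equation}\label{eq:balance}
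\lambda Z_\alpha=\int f^\circ\psi_\alpha^\circ\dif s-\int\Delta_\alpha\psi_\alpha^\circ\dif s,\qquad Z_\alpha:=\int\psi_\alpha^\circ\dif s .
\end{equation}
We have $\mathrm ds=\mathrm dt/(t(1+t))$. The substitution $t=\alpha z/D$ and dominated convergence give $Z_\alpha\sim\Gamma(\kappa)(D/\alpha)^\kappa$. The first integral in \eqref{eq:balance} equals $(a_I+a_rR^2)\int_0^\infty\omega_\alpha^\circ\dif t$. If $\kappa<1$, it converges to its finite value at $\alpha=0$. If $\kappa=1$, it is asymptotic to $(a_I+a_rR^2)L$. In both cases $\lambda\le C\alpha^\kappa L$.

To treat the second integral, we show that
\begin{equation}\label{eq:gk}
g\le Cx^\kappa(1+|s|)\quad\text{on }(0,1/2].
\end{equation}
Integrating \eqref{eq:if} from $s$ to $0$ gives $D\omega_\alpha^\circ g\le\int_s^0f^\circ\psi_\alpha^\circ\le C(1+|s|)$. For $\alpha\le x\le1/2$ we have $\omega_\alpha^\circ\ge x^{-\kappa}/C$, which gives \eqref{eq:gk}. For $x\le\alpha$, it follows from $g\le2\lambda x/\alpha$.

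On $(0,\bar x]$ we have $\hat\rho=R$. The estimate in the proof of Lemma~\ref{lem:K}(iv) and \eqref{eq:bounds} then give
\begin{equation}\label{eq:Delta}
\Delta_\alpha\le(\alpha/x+2\beta)^2g^2/(4a)\le C(\lambda^2+g^2).
\end{equation}
Now $\lambda^2Z_\alpha\to0$, and $g^2\psi_\alpha^\circ\le Cx^\kappa(1+|s|)^2$, which is integrable in $s$. On $[\bar x,1)$, the product $\Delta_\alpha\psi_\alpha^\circ$ is uniformly bounded. By Lemma~\ref{lem:conv} and dominated convergence,
\[
\int\Delta_\alpha\psi_\alpha^\circ\dif s\longrightarrow\int\Delta_0\psi_0^\circ\dif s<\infty,
\]
where $\Delta_0$ is defined with $Q=Q_{0,R}$ in place of $g$. For $\kappa=1$ the theorem now follows from \eqref{eq:balance}.

For $\kappa<1$ we obtain $\lambda Z_\alpha\to\int(f^\circ-\Delta_0)\psi_0^\circ\dif s$. By \eqref{eq:if} with $\alpha=\lambda=0$, this integral equals $D\lim_{x\to0}\omega_0^\circ Q$. Hence $\lambda/\alpha^\kappa$ converges to
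\begin{equation}\label{eq:B}
B_R=\frac{D^{1-\kappa}}{\Gamma(\kappa)}\lim_{x\to0}x^{-\kappa}Q_{0,R}(x)<\infty .
\end{equation}
It remains to show that $B_R>0$. Let $y=\omega_0^\circ Q\ge0$. By \eqref{eq:if}, \eqref{eq:Delta} and $f^\circ>0$, we have $\dot y<CQy$ on $(0,\bar x]$. By \eqref{eq:gk}, $Q$ is integrable in $s$. If $B_R=0$, then $y\exp(-C\int_{-\infty}^sQ)$ decreases strictly from the limit $0$, which contradicts $y\ge0$. \qed

\section{Proof of Theorem \ref{thm:log}}\label{app:D}

In cases (i) and (ii), put $q=q_*$, $\theta=0$ and $c=\beta^2\eta_*^3/a$. In case (iii), put $q=0$ and $c=\beta^2/a$; the capacity then varies in a compact set, on which the estimates of Section~\ref{sec:3} are uniform. In all cases $h'(q)=D\theta/L$. Write
\[
w=g-q,\qquad\varepsilon=\lambda-h(q).
\]
The formula for $h$ gives the identity
\begin{equation}\label{eq:taylor}
h(g)=h(q)+\frac{D\theta}{L}w-c\chi w^2,\qquad\chi=\frac{a+\beta q}{a+\beta g}\in[1/C,C].
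\end{equation}
Let $Q$ be the limit of $g$, and fix a small $\bar x$, as in Lemma~\ref{lem:conv}. In cases (i) and (ii), $Q=G^R$. In cases (i) and (iii) we may assume that
\begin{equation}\label{eq:repel}
Q(\bar x)>q,\qquad c_0:=K_0(\bar x,q)-h(q)>0 .
\end{equation}
This follows from Lemma~\ref{lem:R3}(i) in case (i), and from Lemma~\ref{lem:conv} and $K_0(\bar x,0)=a_I\bar x$ in case (iii).

We have $\varepsilon>0$. In case (iii) this says $\lambda>0$. In the other cases, $\varepsilon\le0$ would give $\K_0[g]\le\lambda_*$, and so $Q\le g$ by Lemma~\ref{lem:Q}. This is impossible, since $Q(0+)=q_*>0=g(0+)$.

\medskip
\emph{Step 1: the limiting equation.} For $\xi>0$ put
\[
Y(\xi)=\frac{cL}{D}\,w(\alpha^\xi),\qquad E=\frac{cL^2\varepsilon}{D^2}>0,\qquad\bar\xi=\frac{\log(1/\bar x)}{L}\to0 .
\]
By \eqref{eq:g}, Lemma~\ref{lem:K}(iii) and \eqref{eq:taylor},
\begin{equation}\label{eq:ricc}
-Y'=E-\theta Y+\chi Y^2+O\big(L^2(\alpha^\xi+\alpha^{1-\xi})\big)\quad\text{on }[\bar\xi,1].
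\end{equation}
On any compact subinterval of $(0,1)$, this gives $-Y'\ge E+Y^2/C-C$ for small $\alpha$. If $E$ is large, a solution of this inequality blows up within distance $O(E^{-1/2})$. If $|Y(\xi)|$ is large, it blows up on one side of $\xi$ within distance $O(1/|Y(\xi)|)$. Since $Y$ is finite, $E$ is bounded and $Y$ is locally bounded on $(0,1)$, uniformly in small $\alpha$. In particular $\chi\to1$ locally uniformly.

Every sequence $\alpha\to0$ therefore has a subsequence along which $E\to E_0$ and $Y\to Y_0$ locally uniformly, with $-Y_0'=E_0-\theta Y_0+Y_0^2$. Define $\Phi(\xi)=\exp\int_{1/2}^\xi(Y_0-\theta/2)$. Then
\begin{equation}\label{eq:SL}
\Phi>0,\qquad Y_0=\frac\theta2+\frac{\Phi'}{\Phi},\qquad-\Phi''+\tfrac14\theta^2\Phi=E_0\Phi\quad\text{on }(0,1).
\end{equation}
This linear equation has constant coefficients, so $\Phi$ extends smoothly to $[0,1]$. At an endpoint, $Y_0$ has an infinite limit if and only if $\Phi$ vanishes there.

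\medskip
\emph{Step 2: the boundary condition at $\xi=1$.} For all $x\le\sqrt\alpha$, Lemma~\ref{lem:K} gives
\[
K_\alpha(x,g)\ge K_0(x,g)\ge h(g)-C\sqrt\alpha .
\]
With \eqref{eq:taylor} and $\varepsilon\le CL^{-2}$, this yields $\dot w\le C(L^{-2}+w^2)$. Equivalently,
\begin{equation}\label{eq:arctan}
(\arctan Y)'\ge-C
\end{equation}
on $[1/2,\infty)$.

In cases (i) and (ii), let $\xi_\alpha=1+L^{-1/2}$. By \eqref{eq:bounds}, $g(\alpha^{\xi_\alpha})\to0$, so $Y(\xi_\alpha)\to-\infty$. Then \eqref{eq:arctan} gives
\[
\arctan Y(\xi)\le-\pi/2+C(1-\xi)+o(1)\quad\text{on }[1/2,1].
\]
Hence $Y_0(1-)=-\infty$ and $\Phi(1)=0$.

In case (iii), $Y\ge0$, and \eqref{eq:bounds} gives $Y(1)\le CL\lambda=O(1/L)$. Then \eqref{eq:arctan} gives
\[
0\le\arctan Y(\xi)\le C(1-\xi)+o(1)\quad\text{on }[1/2,1].
\]
Hence $Y_0(1-)=0$, that is, $\Phi'(1)+\theta\Phi(1)/2=0$.

In all cases, these estimates and local boundedness show that
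\begin{equation}\label{eq:Yup}
Y\le C\quad\text{on }[1/2,1].
\end{equation}

\medskip
\emph{Step 3: the boundary condition at $\xi=0$ in cases (i) and (iii).} By the concavity of $K_0(\cdot,g)$ and \eqref{eq:repel}, for $x\le\bar x$,
\[
K_0(x,g)-h(g)\ge\frac x{\bar x}\big(K_0(\bar x,g)-h(g)\big)\ge\frac x{\bar x}\big(c_0-C|w|\big)\ge-\frac{C^2}{4c_0}w^2 .
\]
Thus \eqref{eq:arctan} holds on all of $[\bar\xi,\infty)$. Also $Y(\bar\xi)\to+\infty$, because $w(\bar x)\to Q(\bar x)-q>0$. It follows that $\arctan Y(\xi)\ge\pi/2-C\xi-o(1)$ for $\xi\ge\bar\xi$. Hence $Y_0(0+)=+\infty$ and $\Phi(0)=0$.

\medskip
\emph{Step 4: the boundary condition at $\xi=0$ in case (ii).} Here $Q=q+O(x)$ by Lemma~\ref{lem:R3}(ii). The difference $d=g-Q$ is bounded and satisfies
\[
D(1-x)^2\dot d+\nu d=\varepsilon-\big(K_\alpha(x,g)-K_0(x,g)\big)=O(L^{-2})\quad\text{on }[\sqrt\alpha,1),
\]
where $\nu$ is the average of $\partial_gK_0(x,\cdot)$ between $Q$ and $g$. Near $1$ we have $\nu\le-\gamma/2$, and variation of constants from $x=1$ gives $|d|\le CL^{-2}$ there. Gr\"onwall's inequality extends this bound to $[\bar x,1)$.

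For $z\in[0,M]$, the quantity $R-\hat\rho(x,z)$ vanishes unless $z<2a_rRx$. Since $q>0$, it is $O(x+|z-q|)$. As $h'(q)=0$, Lemma~\ref{lem:K}(iii) gives $|\nu|\le C(x+|d|)$. Therefore
\[
|\dot d|\le C\big(L^{-2}+(x+|d|)|d|\big)\quad\text{on }[\sqrt\alpha,\bar x].
\]
Follow $d$ to the left from $\bar x$. As long as $|d|\le1/L$, the coefficient $x+|d|$ has integral at most $2$ in $s$, and Gr\"onwall's inequality gives $|d|\le C_1(1+|s|)L^{-2}$ for a constant $C_1\ge1$. For large $L$, this bound is smaller than $1/L$ when $|s|\le L/(2C_1)$. By continuity it holds throughout that range. Thus
\[
|Y(\xi)|\le C\big(\xi+L^{-1}+L\alpha^\xi\big),\qquad\bar\xi\le\xi\le1/(2C_1).
\]
Hence $Y_0(0+)=0$ and $\Phi'(0)=0$.

In all cases, Steps 3 and 4 and local boundedness show that
\begin{equation}\label{eq:Ylow}
Y\ge-C(1+L\alpha^\xi)\quad\text{on }[\bar\xi,1/2].
\end{equation}

\medskip
\emph{Step 5: the cost.} The function $\Phi$ is a positive solution of \eqref{eq:SL} with separated boundary conditions, so $E_0$ is the lowest eigenvalue. Up to a constant factor in $\Phi$, the pair $(E_0,\Phi)$ is
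\[
\big(\pi^2,\ \sin\pi\xi\big)\ \text{in (i)},\qquad
\big(\pi^2/4,\ \cos(\pi\xi/2)\big)\ \text{in (ii)},\qquad
\big(E(\theta),\ \Phi_\theta\big)\ \text{in (iii)}.
\]
The limit does not depend on the subsequence. Since $\varepsilon=D^2E/(cL^2)$, the three expansions follow.

\medskip
\emph{Step 6: the stationary law.} The density of $\Xi_\alpha$ is $\varrho(\xi)=L\psi(-L\xi)$. By the mean value theorem, $h'(g)=D\theta/L-2c\tilde\chi w$, where $\tilde\chi\in[1/C,C]$ and $\tilde\chi\to1$ locally uniformly in $\xi\in(0,1)$. So \eqref{eq:logpsi} gives
\[
(\log\varrho)'=-\theta+2\tilde\chi Y+O\big(L(\alpha^\xi+\alpha^{1-\xi})\big)\quad\text{on }[\bar\xi,1].
\]
The right side converges locally uniformly on $(0,1)$ to $2\Phi'/\Phi$. Hence $\varrho/\varrho(1/2)\to\Phi^2$ there.

The error term has a bounded integral over $[\bar\xi,1]$. With \eqref{eq:Yup} and \eqref{eq:Ylow}, this gives $\varrho\le C\varrho(1/2)$ on $[\bar\xi,1]$. By \eqref{eq:tails}, the mass outside $[\bar\xi,1]$ is at most
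\[
C\big(\varrho(\bar\xi)+\varrho(1)\big)/L\le C\varrho(1/2)/L .
\]
Dominated convergence now shows that $\varrho/\varrho(1/2)\to\Phi^2\mathbf 1_{(0,1)}$ in $L^1(0,\infty)$. Normalizing gives convergence in total variation.

Finally, for $\xi$ in a compact subset of $(0,1)$ we have $\hat\rho=R$, $g\to q$ and $x+\alpha/x\to0$. By \eqref{eq:u}, $\hat\eta\to a/(a+\beta q)$, which equals $\eta_*$ in cases (i) and (ii) and $1$ in case (iii). Since the limit law of $\Xi_\alpha$ is carried by $(0,1)$, the statement about $\hat u(X^\alpha)$ follows. \qed

\end{appendices}

\begin{thebibliography}{99}

\bibitem[Brunet and Derrida(1997)]{BD}
Brunet, \'E. and Derrida, B. (1997). Shift in the velocity of a front due to a cutoff. \emph{Physical Review E}, 56:2597--2604.

\bibitem[Chasseigne and Ichihara(2019)]{CI}
Chasseigne, E. and Ichihara, N. (2019). Sharp estimates of the generalized principal eigenvalue for superlinear viscous Hamilton-Jacobi equations with inward drift. arXiv:1906.01289.

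\bibitem[Comets et~al.(2019)]{CGG}
Comets, F., Giacomin, G., and Greenblatt, R.~L. (2019). Continuum limit of random matrix products in statistical mechanics of disordered systems. \emph{Communications in Mathematical Physics}, 369:171--219.

\bibitem[Derrida and Hilhorst(1983)]{DH}
Derrida, B. and Hilhorst, H.~J. (1983). Singular behaviour of certain infinite products of random $2\times2$ matrices. \emph{Journal of Physics A}, 16:2641--2654.

\bibitem[Dumortier et~al.(2007)]{DPK}
Dumortier, F., Popovi\'c, N., and Kaper, T.~J. (2007). The critical wave speed for the Fisher-Kolmogorov-Petrowskii-Piscounov equation with cut-off. \emph{Nonlinearity}, 20:855--877.

\bibitem[Fahrenwaldt et~al.(2018)]{FWW}
Fahrenwaldt, M.~A., Weber, S., and Weske, K. (2018). Pricing of cyber insurance contracts in a network model. \emph{ASTIN Bulletin}, 48:1175--1218.

\bibitem[Grandits et~al.(2019)]{GKV}
Grandits, P., Kovacevic, R.~M., and Veliov, V.~M. (2019). Optimal control and the value of information for a stochastic epidemiological SIS-model. \emph{Journal of Mathematical Analysis and Applications}, 476:665--695.

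\bibitem[Gray et~al.(2011)]{Gray}
Gray, A., Greenhalgh, D., Hu, L., Mao, X., and Pan, J. (2011). A stochastic differential equation SIS epidemic model. \emph{SIAM Journal on Applied Mathematics}, 71:876--902.

\bibitem[Ichihara(2013)]{Ich}
Ichihara, N. (2013). Criticality of viscous Hamilton-Jacobi equations and stochastic ergodic control. \emph{Journal de Math\'ematiques Pures et Appliqu\'ees}, 100:368--390.

\bibitem[Knight(1969)]{Knight}
Knight, F.~B. (1969). Brownian local times and taboo processes. \emph{Transactions of the American Mathematical Society}, 143:173--185.

\bibitem[Kovacevic(2018)]{Kov}
Kovacevic, R.~M. (2018). Stochastic contagion models without immunity: their long term behaviour and the optimal level of treatment. \emph{Central European Journal of Operations Research}, 26:395--421.

\bibitem[Na et~al.(2025)]{NJXY}
Na, S., Jin, Z., Xu, R., and Yang, H. (2025). Cyber risk management and mitigation via controlled stochastic SIS dynamics: an optimal control approach. arXiv:2509.23116.

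\bibitem[Rowthorn and Toxvaerd(2012)]{RT}
Rowthorn, R. and Toxvaerd, F. (2012). The optimal control of infectious diseases via prevention and treatment. CEPR Discussion Paper 8925.

\bibitem[Tran and Yin(2021)]{TY}
Tran, K. and Yin, G. (2021). Optimal control and numerical methods for hybrid stochastic SIS models. arXiv:2101.03261.

\bibitem[Vazquez et~al.(2011)]{VBLM}
Vazquez, F., Bonachela, J.~A., L\'opez, C., and Mu\~noz, M.~A. (2011). Temporal Griffiths phases. \emph{Physical Review Letters}, 106:235702.

\bibitem[Xu(2017)]{Xu}
Xu, C. (2017). Global threshold dynamics of a stochastic differential equation SIS model. \emph{Journal of Mathematical Analysis and Applications}, 447:736--757.

\bibitem[Xu and Hua(2019)]{XH}
Xu, M. and Hua, L. (2019). Cybersecurity insurance: modeling and pricing. \emph{North American Actuarial Journal}, 23:220--249.

\end{thebibliography}

\end{document}
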